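# Recursive TIC-GRPO: Near-Minimax Rollout and Refresh Complexity for Reinforcement Learning from Human Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Group-relative policy optimization samples responses from an old policy and makes several updates before refreshing it. For TIC-GRPO with horizon $T$ and $N$ sampling rounds, Pang, Luo and Jin bound the average squared gradient by $O(T/N+T\sqrt{v/N})$, where $v$ measures batch noise. Under their assumptions, we give a recursive variant with $K$ updates per round that attains $O(T/N+T(v/(NK))^{2/3})$. A selected iterate attains $O(T/N^2+T/Q^{2/3})$ from $Q$ rollouts, for a fixed vocabulary. Both terms are optimal up to logarithmic factors once $T\gtrsim\log^2Q$. The lower bound holds for every learner, including one that knows the policy class and may request the reward of any response. It therefore establishes the $\varepsilon^{-3}$ barrier for stationary points with observed trajectories, where the earlier lower bound required a black-box model. We also sharpen the guarantees for the unmodified capped methods and remove the $\sqrt T$ gap between them.

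## 1 Introduction

Group Relative Policy Optimization (GRPO) [2] trains a language model by comparing responses to the same prompt. Its cost depends on the number $Q$ of scored rollouts and on the number $N$ of rounds in which a new policy is sent to the sampler. Pang, Luo and Jin [1] analyze a trajectory-weighted version, TIC-GRPO, for rewards bounded by $R$ and $L$-Lipschitz token scores.

We ask how many rollouts and rounds are needed in their setting to reach $\mathbb E\|\nabla J\|^2\le\varepsilon^2$. The answer depends on $\kappa=R\sqrt{LT}/\varepsilon$. For a fixed vocabulary, the orders are as follows.

| Result | Rollouts | Rounds |
|---|---|---|
| TIC-GRPO [1], each column optimized separately | $\kappa^4$ | $\kappa^2$ |
| Variance-reduced policy gradient [7, 12], under their own assumptions | $\varepsilon^{-3}$ | $\varepsilon^{-2}$ |
| Theorem 5.1, both columns at once | $\kappa^3$ | $\kappa$ |
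| Theorem 5.3, every learner | $\tilde\Omega(\kappa^3)$ | $\tilde\Omega(\kappa)$ |

The last row assumes $T\gtrsim\log^2\kappa$, and its round bound concerns learners with polynomially many rollouts.

The upper bound uses a consequence of Lipschitz scores: every moment of the uncapped trajectory ratio is bounded on a ball of radius of order $(LT)^{-1/2}$. One sampling policy therefore supports a variance-reduced estimator throughout that ball. The lower bound hides all stationary points behind about $\kappa$ keys. The keys must be learned in order, and each costs about $\kappa^2$ rewards.

**Contributions.** We improve the main theorem of [1] in three ways.

1. A recursive update achieves $O(\kappa^3\log|\mathcal V|)$ rollouts in $O(\kappa)$ rounds. It needs no bound on the scores or on the variance of importance weights.
2. An information-theoretic lower bound matches the dependence on $R,L,T,\varepsilon$ in both resources, up to logarithms.
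3. For the unchanged algorithms of [1], the sampling term improves by a factor $\sqrt K$ for TIC-GRPO and $\sqrt{KT}$ for token-level GRPO$_2$.

**Related work.** The exponent $3$ is known as an upper bound. Following SVRPG [6], it was obtained with bounded importance-weight variance [7, 8], with Hessian information [9], and with truncated or normalized steps for particular policy classes [10, 11]. Paczolay et al. [12] remove the weight assumption by defensive sampling. These methods collect new trajectories after every update. Our recursion is STORM [5], our step rule follows SPIDER [4], and controlling weights through short steps comes from [10, 11]. Reweighting samples inside a ball to save rounds appears in convex optimization in [15].

The closest lower bound is also in [12]. It is $\Omega(\varepsilon^{-3})$ in a model that hides states and actions and lets rewards depend on the parameter. Its authors note that it does not directly apply to ordinary interaction with a Markov decision process. Theorem 5.3 applies to that setting. It uses the chain principle of [16, 17] with a different construction, since the objective must be bounded and generated by a known policy. Periodic hard functions occur in [18], and round lower bounds for derivative oracles in [19].

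Faster rates are available under further assumptions. Cesani et al. [13] obtain nearly matching $\varepsilon^{-2}$ bounds for global optimality under gradient domination. Montenegro et al. [14] reach $\|\nabla J\|\le\varepsilon$ with $\tilde O(\varepsilon^{-2})$ trajectories under bounded weight variance, and Theorem 5.3 shows that some such assumption is necessary for that rate. He et al. [3] study TIC-GRPO and a group-level cap with asynchronous sampling.

## 2 Preliminaries and the capped updates

### 2.1 Reinforcement learning setup

A prompt $c\sim p$ is followed by at most $T$ tokens from a vocabulary $\mathcal V$, with $|\mathcal V|\ge2$. Tokens are drawn from $\pi_\theta(\cdot\mid s_{t-1})$, where $\theta\in\mathbb R^l$ and $s_{t-1}$ is the prefix. We write $s$ for the complete response together with its prompt, $\mathbb P_\theta(s\mid c)$ for its probability, and

$$
J(\theta)=\mathbb E_\theta[r(s)],\qquad g_t^\theta=\nabla\log\pi_\theta(a_t\mid s_{t-1}),\qquad G^\theta=\sum_{t=1}^Tg_t^\theta .
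$$

Scores vanish after termination. Let $J^*=\sup J$.

A run has $N$ rounds of $K$ updates; our $N$ is the $N-1$ of [1]. Put $M=NK$ and let $\theta_1,\dots,\theta_M$ be the pre-update iterates. The old parameter $\bar\theta_j$ is the first iterate of the round containing update $j$. We drop its index when the update is fixed.

### 2.2 Review of TIC-GRPO and GRPO$_2$

Update $j$ uses $B$ prompts with $|G|\ge2$ responses $s_{b,i}$ each. For a vector-valued feature $X$, define

$$
U_j[X]=\frac1{B(|G|-1)}\sum_{b=1}^B\sum_{i=1}^{|G|}\bigl(r(s_{b,i})-\bar r_b\bigr)X(s_{b,i}),
$$

where $\bar r_b$ is the mean reward of group $b$. Let $\rho^\theta=\mathbb P_\theta(s\mid c)/\mathbb P_{\bar\theta}(s\mid c)$, and let $\rho_t^\theta$ be the corresponding one-token ratio. For a cap $c_+\ge1$, the two methods of [1] use

$$
X_\theta^{\rm TIC}=\min\{\rho^\theta,c_+\}G^\theta,\qquad X_\theta^{{\rm GRPO}_2}=\sum_t\min\{\rho_t^\theta,c_+\}g_t^\theta .
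$$

Method $\mathsf A$ makes the update

$$
\theta_{j+1}=\theta_j+\eta\,\frac{1-1/|G|}{T}\,U_j[X^{\mathsf A}_{\theta_j}].\tag{1}
$$

## 3 Recursive trajectory-level correction (RTIC-GRPO)

RTIC-GRPO retains group advantages and the trajectory ratio. It caps the parameter step and leaves the ratio uncapped.

**Recursive direction.** Let $X_\theta=\rho^\theta G^\theta$, and let $\Pi$ project onto the centered ball of radius $R\sqrt{LT}$. Starting from $d_0=0$ and $\theta_0=\theta_1$, set

$$
d_j=\Pi\Bigl(U_j[X_{\theta_j}]+(1-\beta_j)\bigl(d_{j-1}-U_j[X_{\theta_{j-1}}]\bigr)\Bigr).\tag{2}
$$

Both features use batch $j$ and the denominator $\mathbb P_{\bar\theta_j}$. The recursion continues across refreshes.

**Capped step.** The parameter update is

$$
\theta_{j+1}=\theta_j+\min\Bigl\{\frac h{RLT},\ \frac1{2K\sqrt{LT}\,\|d_j\|}\Bigr\}d_j.\tag{3}
$$

The parameters are

$$
v=\frac1B+\frac{\log|\mathcal V|}{|G|},\quad \nu=800v,\quad h=\frac1{4(1+(\nu^2M)^{1/3})},\quad \beta=8\nu h^2,\quad \beta_j=\max\{\beta,1/j\}.\tag{4}
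$$

Considering $\nu\le1$ and $\nu\ge1$ separately shows that $\beta\le1/2$.

**Output.** Take the $\lceil M/2\rceil$ indices with the smallest $\|d_j\|$. Return $\hat\theta=\theta_j$ for a uniformly random one of them.

## 4 Variance analysis and martingale structure

We keep the two assumptions of [1], with $R,L>0$.

**Assumption 4.1 (Lipschitz score).** For every active transition, $\theta\mapsto g_t^\theta$ is $L$-Lipschitz on $\mathbb R^l$.

**Assumption 4.2 (Bounded rewards and common support).** We have $|r|\le R$, and the support of $\pi_\theta(\cdot\mid s_{t-1})$ does not depend on $\theta$.

We also keep their fresh-batch protocol. Given the past, the $B$ prompts of update $j$ are independent draws from $p$. Given these prompts as well, the responses within each group are independent draws from $\mathbb P_{\bar\theta_j}$. Different groups may be dependent. If they are conditionally independent, $v$ may be replaced throughout by $(1+\log|\mathcal V|/|G|)/B$.

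### 4.1 Uncapped trajectory ratios

**Proposition 4.1 (Local variance, informal).** If $\theta,\theta'$ lie within $1/(2\sqrt{LT})$ of $\bar\theta$, then $U_j[X_\theta]$ is unbiased for $\nabla J(\theta)$ and has variance $O(R^2LTv)$. The variance of $U_j[X_\theta-X_{\theta'}]$ is $O(R^2L^2T^2v\|\theta-\theta'\|^2)$.

Lemmas A.2 and B.2 give the constants. Neither bound involves the parameter dimension.

### 4.2 Capped token scores

**Proposition 4.2 (Token-level variance, informal).** For both capped features, $U_j[X_\theta^{\mathsf A}]$ has variance $O(R^2LTc_+v+R^2L^2T^2\|\theta-\bar\theta\|^2)$.

Lemma C.2 proves this by splitting the token sum into a martingale and a drift. The result is consistent with the order-$T^2$ second-moment example in [1]. That example has $\|\theta-\bar\theta\|\asymp L^{-1/2}$, which is $\sqrt T$ times the local scale above.

## 5 Convergence guarantees

The criterion of [1] is

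$$
\mathcal A=\frac1{NK}\sum_{j=1}^{NK}\mathbb E\|\nabla J(\theta_j)\|^2 .
$$

For fixed $c_+$, their Theorem 5.1 bounds $\mathcal A/(R^2LT)$ by $O(1/N+\sqrt{v/N})$ for TIC-GRPO and by $O(1/N+\sqrt{Tv/N})$ for GRPO$_2$.

### 5.1 Convergence of the recursive update

**Theorem 5.1 (RTIC-GRPO convergence, informal).** With universal constants,

$$
\frac{\mathcal A}{R^2LT}=O\Bigl(\frac1N+\Bigl(\frac v{NK}\Bigr)^{2/3}\Bigr),\qquad
\frac{\mathbb E\|\nabla J(\hat\theta)\|^2}{R^2LT}=O\Bigl(\frac1{N^2}+\frac1{NK}+\Bigl(\frac v{NK}\Bigr)^{2/3}\Bigr).
$$

Theorem B.1 is the explicit statement. Given a budget $Q\ge2N$, take $B=1$, $|G|=2$ and $K=\lfloor Q/(2N)\rfloor$. Then

$$
\mathbb E\|\nabla J(\hat\theta)\|^2=O\Bigl(R^2LT\Bigl[\frac1{N^2}+\Bigl(\frac{\log|\mathcal V|}Q\Bigr)^{2/3}\Bigr]\Bigr).\tag{5}
$$

### 5.2 Convergence of the capped updates

**Theorem 5.2 (TIC-GRPO and GRPO$_2$ convergence, informal).** With the same constant step size, both methods (1) satisfy

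$$
\frac{\mathcal A}{R^2LT}=O\Bigl(\frac1N+\sqrt{\frac{c_+v}{NK}}\Bigr).
$$

Theorem C.1 covers the entire step-size interval of [1]. The horizon gap between their two upper bounds thus disappears under a sharper analysis.

### 5.3 Lower bounds and tightness

An *$(N,Q)$-learner* knows the prompt law and the whole map $\theta\mapsto\pi_\theta$, and has unlimited computation. It requests the rewards of at most $Q$ prompt–response pairs of its choice, in at most $N$ rounds. The requests in a round may depend on its random seed and on answers from earlier rounds. It then outputs any $\hat\theta\in\mathbb R^l$. RTIC-GRPO with independent batches is such a learner, because each round's batches can be drawn at its start.

**Theorem 5.3 (Minimax lower bound, informal).** Let $N\le Q$, $\Lambda=\log(2Q)$ and $T\gtrsim\Lambda^2$. Every $(N,Q)$-learner has an instance on which

$$
\mathbb E\|\nabla J(\hat\theta)\|^2=\Omega\Bigl(R^2LT\Bigl[\frac1{N^2\Lambda^5}+\frac1{Q^{2/3}\Lambda^3}\Bigr]\Bigr).
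$$

Theorem D.1 gives the full statement. Together with (5), it identifies the minimax rate for a fixed vocabulary as $\tilde\Theta(R^2LT(N^{-2}+Q^{-2/3}))$.

The averaged guarantee is nearly optimal too. Consider any method that draws each round's batches at its start. A uniformly random iterate is the output of an $(N,Q)$-learner. A uniformly random iterate of the first round is the output of a $(1,Q)$-learner, and that round has weight $1/N$ in $\mathcal A$. Applying the theorem to both shows that the worst-case $\mathcal A$ is $\tilde\Omega(R^2LT(N^{-1}+Q^{-2/3}))$.

## 6 Conclusion

With Lipschitz scores and bounded rewards, about $\kappa^3$ rollouts and $\kappa$ sampling rounds are sufficient for stationarity, and they are necessary up to logarithms. We do not determine those logarithms or the optimal dependence on $\log|\mathcal V|$. The lower bound does not cover horizons shorter than order $\log^2Q$. As in [1], the upper bounds use fresh batches and steps that depend on $R$ and $L$. We have not evaluated the new update experimentally.

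## References

[1] L. Pang, J. Luo, R. Jin. TIC-GRPO: Provable and efficient optimization for reinforcement learning from human feedback. arXiv:2508.02833.

[2] Z. Shao et al. DeepSeekMath. arXiv:2402.03300.

[3] Q. He, R. Jin, J. Luo, S. Zou, Y. Liang. Asynchronous LLM post-training: Group-mass capping and convergence analysis. arXiv:2610.01896.

[4] C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER. NeurIPS, 2018.

[5] A. Cutkosky, F. Orabona. Momentum-based variance reduction in non-convex SGD. NeurIPS, 2019.

[6] M. Papini et al. Stochastic variance-reduced policy gradient. ICML, 2018.

[7] P. Xu, F. Gao, Q. Gu. Sample efficient policy gradient methods with recursive variance reduction. ICLR, 2020.

[8] H. Yuan, X. Lian, J. Liu, Y. Zhou. Stochastic recursive momentum for policy gradient methods. 2020.

[9] Z. Shen et al. Hessian aided policy gradient. ICML, 2019.

[10] J. Zhang, C. Ni, Z. Yu, C. Szepesvári, M. Wang. On the convergence and sample efficiency of variance-reduced policy gradient method. NeurIPS, 2021.

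[11] A. Barakat, I. Fatkhullin, N. He. Reinforcement learning with general utilities: Simpler variance reduction and large state-action space. ICML, 2023.

[12] G. Paczolay, M. Papini, A. M. Metelli, I. Harmati, M. Restelli. Sample complexity of variance-reduced policy gradient: Weaker assumptions and lower bounds. arXiv:2610.03165.

[13] L. Cesani, M. Papini, M. Restelli. Variance-reduced policy gradient is nearly minimax-optimal. arXiv:2610.13692.

[14] A. Montenegro, F. Mansutti, M. Mussi, M. Papini, A. M. Metelli. Reusing trajectories in policy gradients enables fast convergence. ICML, 2026.

[15] Y. Carmon et al. ReSQueing parallel and private stochastic convex optimization. FOCS, 2023.

[16] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. arXiv:1710.11606.

[17] Y. Arjevani et al. Lower bounds for non-convex stochastic optimization. arXiv:1912.02365.

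[18] A. Hollender, M. Zampetakis. The computational complexity of finding stationary points in non-convex optimization. COLT, 2023.

[19] H. Zhou, A. Han, A. Takeda, M. Sugiyama. The adaptive complexity of finding a stationary point. arXiv:2505.09045.

[20] J. Altschuler, S. Chewi. Shifted composition II: Shift Harnack inequalities and curvature upper bounds.

[21] W. Hoeffding. A class of statistics with asymptotically normal distribution. Ann. Math. Statist., 1948.

[22] A. Kitaev. Quantum measurements and the Abelian stabilizer problem. 1995.

## Appendix A. Score moments and likelihood ratios

In the proofs of Appendices A–C we replace $r$ by $r/R$ and $\theta$ by $\sqrt{LT}\,\theta$. Then $R=1$ and $L=1/T$, and squared gradients are divided by $R^2LT$. Write $\lambda=\log|\mathcal V|\ge\log2$. The variance of a random vector $Y$ means $\mathbb E\|Y-\mathbb EY\|^2$.

We use the following facts from [1, Lemmas B.1 and B.3]. At each prefix, under $\pi_\theta$,

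$$
\|g_t^\theta\|^2\le-\tfrac2T\log\pi_\theta(a_t\mid s_{t-1}),\quad \mathbb Eg_t^\theta=0,\quad \mathbb E\,g_t^\theta(g_t^\theta)^\top\preceq\tfrac1TI,\quad \mathbb E\|g_t^\theta\|^2\le\tfrac{2\lambda}T.\tag{6}
$$

For every prompt law and bounded reward,

$$
\|\nabla J\|\le1,\qquad\nabla J\text{ is $2$-Lipschitz}.\tag{7}
$$

All expectations in this appendix condition on the prompt.

**Lemma A.1 (Exponential moments).** For all $u,\theta,\bar\theta\in\mathbb R^l$ and $q\ge1$,

$$
\mathbb E_\theta e^{\langle u,G^\theta\rangle}\le e^{\|u\|^2/2},\qquad \mathbb E_{\bar\theta}(\rho^\theta)^q\le e^{q(q-1)\|\theta-\bar\theta\|^2/2}.
$$

Analogous inequalities for translations of smooth densities are known in the sampling literature; see [20].

*Proof.* For a fixed response, $\ell(\theta)=\log\mathbb P_\theta(s\mid c)$ has a $1$-Lipschitz gradient. Hence

$$
\ell(\theta)+\langle u,G^\theta\rangle\le\ell(\theta+u)+\|u\|^2/2 .
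$$

With $\Delta=\theta-\bar\theta$, the function $x\mapsto\ell(\bar\theta+x\Delta)+x^2\|\Delta\|^2/2$ is convex. Comparing its values at $0,1,q$ gives

$$
q\ell(\theta)-(q-1)\ell(\bar\theta)\le\ell(\bar\theta+q\Delta)+q(q-1)\|\Delta\|^2/2 .
$$

Exponentiate both inequalities and sum over responses. ∎

**Lemma A.2 (Uncapped features).** Let $\theta\ne\theta'$ lie within $1/2$ of $\bar\theta$. Let $X$ be either $X_\theta$ or $(X_\theta-X_{\theta'})/\|\theta-\theta'\|$. For every unit vector $u$,

$$
\mathbb E_{\bar\theta}\langle u,X\rangle^2\le81,\qquad\mathbb E_{\bar\theta}\|X\|^2\le196\lambda .
$$

*Proof.* Write $|Y|_q=(\mathbb E_\theta\|Y\|^q)^{1/q}$. Lemma A.1 gives $\mathbb P_\theta(|\langle u,G^\theta\rangle|>x)\le2e^{-x^2/2}$. Integrating,

$$
|\langle u,G^\theta\rangle|_8\le768^{1/8}\le2.3 .
$$

Next we bound $|G^\theta|_4$. At any prefix, $-\log\pi_\theta(a_t\mid s_{t-1})$ exceeds $\lambda+x$ with probability at most $e^{-x}$. Its second moment is therefore at most $\lambda^2+2\lambda+2\le9\lambda^2$. By (6), $\mathbb E[\|g_t^\theta\|^4\mid s_{t-1}]\le a^2$ with $a=6\lambda/T$. The partial sums $S_t$ of the scores form a martingale, so $\mathbb E\|S_t\|^2\le ta$ and

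$$
\begin{aligned}
\mathbb E\|S_t\|^4&=\mathbb E\Bigl[\|S_{t-1}\|^4+2\|S_{t-1}\|^2\|g_t^\theta\|^2+\bigl(2\langle S_{t-1},g_t^\theta\rangle+\|g_t^\theta\|^2\bigr)^2\Bigr]\\
&\le\mathbb E\|S_{t-1}\|^4+10(t-1)a^2+2a^2 .
\end{aligned}
$$

Summing gives $\mathbb E\|G^\theta\|^4\le5a^2T^2=180\lambda^2$, and so $|G^\theta|_4\le3.7\sqrt\lambda$.

For any $Y$, Hölder's inequality and Lemma A.1 with $q=5$ give

$$
\bigl(\mathbb E_{\bar\theta}\|\rho^\theta Y\|^2\bigr)^{1/2}=\bigl(\mathbb E_\theta[\rho^\theta\|Y\|^2]\bigr)^{1/2}\le\bigl(\mathbb E_{\bar\theta}(\rho^\theta)^5\bigr)^{1/8}|Y|_{8/3}\le1.4\,|Y|_{8/3}.\tag{8}
$$

Taking $Y=\langle u,G^\theta\rangle$ and $Y=G^\theta$ proves the claims for $X_\theta$.

For the difference, move along the segment from $\theta'$ to $\theta$ with unit velocity $w$. The segment stays in the ball, and the feature of each of the finitely many responses is Lipschitz along it. Almost everywhere,

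$$
\dot X=\rho\,(\langle w,G\rangle G+\dot G),\qquad\|\dot G\|\le1 .
$$

By (8) and Hölder's inequality, the $L^2(\mathbb P_{\bar\theta})$ norm of $\langle u,\dot X\rangle$ is at most $1.4(2.3^2+1)\le9$. That of $\dot X$ is at most $1.4(2.3\cdot3.7\sqrt\lambda+1)\le14\sqrt\lambda$. Minkowski's integral inequality finishes the proof. ∎

## Appendix B. Empirical covariance and recursive convergence

**Theorem B.1 (RTIC-GRPO convergence).** Suppose Assumptions 4.1–4.2 and the sampling protocol hold. For all $N,K,B\ge1$ and $|G|\ge2$, the method (2)–(4) satisfies

$$
\mathcal A\le R^2LT\Bigl[\frac{72}N+\frac{200}{NK}+200\Bigl(\frac\nu{NK}\Bigr)^{2/3}\Bigr],\tag{9}
$$

$$
\mathbb E\|\nabla J(\hat\theta)\|^2\le R^2LT\Bigl[\frac{456}{N^2}+\frac{1240}{NK}+1240\Bigl(\frac\nu{NK}\Bigr)^{2/3}\Bigr].\tag{10}
$$

### B.1 The batch variance

The next lemma is the decomposition of [1, Appendix C.2], stated for a general feature.

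**Lemma B.2.** Suppose $X$ is determined by the past. Suppose also that $\mathbb E_{\bar\theta}[\langle u,X\rangle^2\mid c]\le a$ and $\mathbb E_{\bar\theta}[\|X\|^2\mid c]\le b$ for all prompts $c$ and unit vectors $u$. Given the past, $U_j[X]$ has mean $\mathbb E_c\operatorname{Cov}_{\bar\theta}(r,X\mid c)$ and variance at most $a/B+4b/|G|$.

*Proof.* A group's contribution is the average of the kernel $\frac12(r(s)-r(s'))(X(s)-X(s'))$ over its pairs of responses. Given the prompt, this kernel has mean $\operatorname{Cov}_{\bar\theta}(r,X\mid c)$ and second moment at most $2b$. An order-two U-statistic on $|G|$ independent samples has variance at most $2/|G|$ times that of its kernel [21]. Each group therefore has conditional variance at most $4b/|G|$. By Jensen's inequality the same holds for their average, given all prompts. Independent groups give $4b/(B|G|)$.

Cauchy–Schwarz in each direction gives $\|\operatorname{Cov}_{\bar\theta}(r,X\mid c)\|^2\le a$. Since the prompts are independent, the conditional mean has variance at most $a/B$. Add the two variances. ∎

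We have $\mathbb P_{\bar\theta}(s\mid c)X_\theta(s)=\nabla\mathbb P_\theta(s\mid c)$. Thus $X_\theta$ has conditional mean zero, and $\mathbb EU_j[X_\theta]=\nabla J(\theta)$. For both features of Lemma A.2, the variance of $U_j$ is at most $81/B+784\lambda/|G|\le\nu$.

### B.2 The tracking error

In normalized units, (3) reads $\theta_{j+1}=\theta_j+h_jd_j$ with $h_j=\min\{h,1/(2K\|d_j\|)\}$. Every step has length at most $1/(2K)$. Hence $\theta_j$ and $\theta_{j-1}$ lie within $1/2$ of $\bar\theta_j$, including at the first update of a round. Put

$$
e_j=d_j-\nabla J(\theta_j),\qquad\mathcal E=\sum_{j=1}^M\|e_j\|^2,\qquad\mathcal D=\sum_{j=1}^Mh_j\|d_j\|^2 .
$$

Let $\xi_j(\theta)=U_j[X_\theta]-\nabla J(\theta)$. Before projection, the error in (2) equals

$$
(1-\beta_j)e_{j-1}+\beta_j\xi_j(\theta_j)+(1-\beta_j)\bigl(\xi_j(\theta_j)-\xi_j(\theta_{j-1})\bigr).
$$

The last two terms are conditionally centered. By (7), projection cannot increase the error, and $\|e_j\|\le2$. Therefore

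$$
\mathbb E\|e_j\|^2\le(1-\beta_j)^2\mathbb E\|e_{j-1}\|^2+2\nu\beta_j^2+2\nu\mathbb E\|\theta_j-\theta_{j-1}\|^2 .
$$

Define $q_1=0$ and $q_j=(1-\beta)q_{j-1}+2\nu\mathbb E\|\theta_j-\theta_{j-1}\|^2$. Since $1/\beta_j\le1+1/\beta_{j-1}$, we have $(1-\beta_j)\beta_{j-1}\le\beta_j$. Induction from $\beta_1=1$ now gives $\mathbb E\|e_j\|^2\le2\nu\beta_j+q_j$. Consequently

$$
\mathbb E\|e_j\|^2\le\min\{4,2\nu/j\}+2\nu\beta+q_j .
$$

We sum the three terms using (4).

- The first is at most $2^{4/3}(\nu/j)^{2/3}$, so its sum is at most $8(\nu^2M)^{1/3}\le2/h$.
- The second sums to $16\nu^2h^2M\le1/(4h)$.
- The recursion for $q_j$ gives $\beta\sum_jq_j\le2\nu h\,\mathbb E\mathcal D$, so $\sum_jq_j\le\mathbb E\mathcal D/(4h)$.

It follows that

$$
h\,\mathbb E\mathcal E\le\tfrac94+\tfrac14\mathbb E\mathcal D.\tag{11}
$$

### B.3 Ascent and all inner iterates

By (7) and $h_j\le1/4$,

$$
J(\theta_{j+1})-J(\theta_j)\ge\tfrac34h_j\|d_j\|^2-h_j\|d_j\|\|e_j\| .
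$$

The total increase of $J$ is at most $2$. On every sample path, therefore,

$$
\tfrac34\mathcal D\le2+\sum_jh_j\|d_j\|\|e_j\|.\tag{12}
$$

Using $\|d_j\|\|e_j\|\le\|d_j\|^2/4+\|e_j\|^2$ gives $\mathcal D\le4+2h\mathcal E$. Combined with (11), this yields

$$
\mathbb E\mathcal E\le7/h,\qquad\mathbb E\mathcal D\le18.\tag{13}
$$

Since $\|d_j\|\le1$, we have $1/h_j\le1/h+2K$. Thus

$$
\mathcal A\le\frac{2(1/h+2K)\mathbb E\mathcal D+2\mathbb E\mathcal E}M\le\frac{72}N+\frac{50}{hM}.
$$

The identity $1/(hM)=4/M+4(\nu/M)^{2/3}$ proves (9).

### B.4 The selected iterate

Let $x$ be the $\lceil M/2\rceil$-th smallest value of $\|d_j\|$. At least $M/2$ indices have $\|d_j\|\ge x$, so

$$
\mathcal D\ge\min\{hMx^2/2,\ Nx/4\}.
$$

Inserting $h_j\|d_j\|\le1/(2K)$ in (12) and applying Cauchy–Schwarz gives $\mathcal D\le\frac83+\frac{2N}3\sqrt{\mathcal E/M}$. Hence either $x^2\le2\mathcal D/(hM)$ or $x\le\frac{32}{3N}+\frac83\sqrt{\mathcal E/M}$. In both cases

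$$
x^2\le\frac{2\mathcal D}{hM}+\frac{228}{N^2}+\frac{15\mathcal E}M .
$$

The average of $\|\nabla J(\theta_j)\|^2$ over the selected indices is at most $2x^2+4\mathcal E/M$. By (13), its expectation is at most $456/N^2+310/(hM)$. This is (10). ∎

## Appendix C. Block convergence of the capped methods

**Theorem C.1 (TIC-GRPO and GRPO$_2$ convergence).** Under the hypotheses of Theorem B.1, let $0<\eta\le(128RLK)^{-1}$. Both methods (1) satisfy

$$
\mathcal A\le\frac{4T[J^*-J(\theta_1)]}{\eta NK}+64R^3L^2Tc_+v\,\eta .
$$

In particular, $\eta=(RL)^{-1}\min\{(128K)^{-1},(8c_+vNK)^{-1/2}\}$ gives

$$
\mathcal A\le R^2LT\Bigl[\frac{1024}N+46\sqrt{\frac{c_+v}{NK}}\Bigr].
$$

In normalized units the update is $\theta_{j+1}=\theta_j+hU_j$, where $U_j=U_j[X_{\theta_j}^{\mathsf A}]$. In this appendix $h=\eta RL(1-1/|G|)\le1/(128K)$, with $\eta,R,L$ at their original values. Let $\Delta_j=\theta_j-\bar\theta_j$, and let $\mu_j$ be the conditional mean of $U_j$.

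The mean-stability estimate of [1, Appendix C.3] states, in these units, that

$$
(1-1/|G|)\|\mu_j-\nabla J(\bar\theta_j)\|\le4\|\Delta_j\| .
$$

For fixed parameters, $\mu_j$ does not depend on $|G|$, so the prefactor may be dropped. By (7),

$$
\|\mu_j-\nabla J(\theta_j)\|\le6\|\Delta_j\|.\tag{14}
$$

**Lemma C.2.** For both methods, the conditional variance of $U_j$ is at most $\sigma^2+8\|\Delta_j\|^2$, where $\sigma^2=16c_+v$.

*Proof.* For TIC, use $\min\{\rho,c_+\}^2\le c_+\rho$ as in [1]. By (6), Lemma B.2 then applies with $a=c_+$ and $b=2c_+\lambda$.

For GRPO$_2$, put $\theta=\theta_j$. Let $m_t$ be the old-policy mean of $\min\{\rho_t^\theta,c_+\}g_t^\theta$ given the prefix. Since the score is centered under $\pi_\theta$,

$$
m_t=-\sum_a\bigl(\pi_\theta(a)-c_+\pi_{\bar\theta}(a)\bigr)_+\,g_t^\theta(a).
$$

For a unit vector $u$, Cauchy–Schwarz and (6) give

$$
\langle u,m_t\rangle^2\le\frac1T\sum_a\frac{(\pi_\theta(a)-\pi_{\bar\theta}(a))_+^2}{\pi_\theta(a)}\le\frac4T\bigl\|\sqrt{\pi_\theta}-\sqrt{\pi_{\bar\theta}}\bigr\|^2\le\frac{\|\Delta_j\|^2}{T^2}.
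$$

The last step holds because, by (6), the vector $\sqrt{\pi_\theta}$ has unit-direction derivatives of norm at most $1/(2\sqrt T)$.

Write the feature as $X'+X''$ with $X''=\sum_tm_t$. Then $\|X''\|\le\|\Delta_j\|$, and the pair representation in Lemma B.2 gives $\|U_j[X'']\|\le2\|\Delta_j\|$.

The feature $X'$ is a sum of old-policy martingale differences. A one-token change of measure bounds each conditional covariance by $c_+I/T$, with trace at most $2c_+\lambda/T$. Lemma B.2 therefore bounds the variance of $U_j[X']$ by $8c_+v$. The variance of a sum of two terms is at most twice the sum of their variances. ∎

*Proof of Theorem C.1.* Put

$$
A=\sum_j\mathbb E\|\mu_j\|^2,\qquad V=\sum_j\mathbb E\|U_j-\mu_j\|^2,\qquad Y=\sum_j\mathbb E\|\Delta_j\|^2 .
$$

These are finite by induction from (14) and Lemma C.2, and $V\le M\sigma^2+8Y$.

The displacement $\Delta_j$ is $h$ times the sum of the earlier $U_i$ in its round. Apply Cauchy–Schwarz to their means and martingale orthogonality to their centered parts. This gives

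$$
Y\le2h^2K^2A+2h^2KV\le2^{-13}A+\tfrac h{64}(M\sigma^2+8Y),
$$

and hence $Y\le2^{-12}A+hM\sigma^2/32$.

Let $\Gamma=J^*-J(\theta_1)$. Smoothness, the polarization identity and (14) give

$$
\Gamma\ge\tfrac h2(M\mathcal A+A-36Y)-h^2(A+V).
$$

Therefore

$$
M\mathcal A+(1-2h)A\le2\Gamma/h+2hM\sigma^2+37Y .
$$

Substitute the bound on $Y$. Since $37\cdot2^{-12}\le1-2h$, we obtain $\mathcal A\le2\Gamma/(hM)+4h\sigma^2$. Restoring units and using $\eta RL/2\le h\le\eta RL$ proves the first claim. The second follows from $J^*-J(\theta_1)\le2R$. ∎

## Appendix D. Hard-instance proofs for the minimax bound

**Theorem D.1 (Minimax lower bound).** There are universal constants $c_0,C_0>0$ with the following property. Let $R,L>0$, $|\mathcal V|\ge2$, $1\le N\le Q$, $\Lambda=\log(2Q)$ and $T\ge C_0\Lambda^2$. For every $(N,Q)$-learner there is an instance satisfying Assumptions 4.1–4.2 on which, with probability at least $3/4$,

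$$
\|\nabla J(\hat\theta)\|^2\ge c_0R^2LT\Bigl(\frac1{N^2\Lambda^5}+\frac1{Q^{2/3}\Lambda^3}\Bigr).
$$

The instance has finitely many prompts, dimension $l\le C_0\Lambda$, deterministic rewards in $\{-R,R\}$, and token scores of norm at most $\sqrt L$.

We first construct a bounded periodic function that has a definite slope wherever a final key is absent. We then show that noisy values reveal this key slowly. Finally, we realize a local average of the function as a policy objective.

Set $m=64+8\lceil\log_2(2Q)\rceil$. Let $n$ be the least power of two with

$$
n\ge2+\min\{N,\ Q^{1/3}/m\}.
$$

Put $\gamma=1/(24n)$ and $\delta=1/32$. Then $4\le n\le6Q$, and

$$
(Q+1)(n+2)\le2^{m/2},\qquad2\cdot10^7mn\le2^m,\qquad1+\log_2n\le m.\tag{15}
$$

### D.1 A periodic function with hidden stationary points

**Keys and gates.** Draw independent uniform keys $w_2,\dots,w_{n+3}\in\{-1,1\}^m$. Split $z\in[-4,4]^{7m}$ into seven registers of length $m$, and write $z^{(i)}$ for register $i\bmod7$. Let $D_i(z)=\|z^{(i)}-w_i\|_\infty$ for $2\le i\le n+3$, and let $D_i=0$ for $i\le1$. Define a narrow gate, a wide gate and a hint by

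$$
\alpha_i=\min\{1,(2-4D_i)_+\},\qquad\omega_i=\min\{1,(4-4D_i)_+\},\qquad f_i=1-\tfrac15(D_i-\tfrac18)_+ .
$$

All three take values in $[0,1]$. They are nonincreasing in $D_i$ and constant for $D_i\le1/8$.

**A clock.** For $\tau\in\mathbb R$, put

$$
\ell(\tau)=\operatorname{dist}(\tau,2n\mathbb Z),\qquad b_0(\tau)=\frac{\operatorname{dist}(\tau,4n\mathbb Z)}{2n},\qquad b_1(\tau)=2+b_0(\tau-n).
$$

Both waves have slopes $\pm1/(2n)$. The corners of $b_0$ occur at $\ell=0$, and those of $b_1$ at $\ell=n$. Also $3/2\le b_1-b_0\le5/2$. With $\varphi(x)=(1-|x|)_+$ and sums over $-1\le i\le n+1$, define

$$
W=\sum_i\varphi\Bigl(\frac{\ell-i}2\Bigr)\omega_i\,(f_{i-1}+f_i+f_{i+1}),
$$

$$
F(\tau,z)=b_0+(b_1-b_0)\sum_i\varphi(\ell-i)\alpha_i+\gamma W .
$$

Thus $F$ follows $b_0$ when the nearby keys are absent and $b_1$ when they are present. Holding one key exposes a weak hint about its neighbors.

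The weights $\varphi(\ell-i)$ sum to $1$. The weights $\varphi((\ell-i)/2)$ sum to $2$, and at most four are nonzero. It follows that $0\le F\le4$ and that $W$ is $6$-Lipschitz in $\tau$. The Lipschitz constant of $F$ in $\tau$ is at most $\frac1{2n}+\frac52+6\gamma\le3$. In $z$, for the sup norm, it is at most $10+2\gamma(12+\frac35)\le11$.

**Periodic extension.** For $x\in\mathbb R^{14m}$, write $x_j=8k_j+\zeta_j$ with $k_j\in\mathbb Z$ and $\zeta_j\in[-4,4)$. A *cell* is a set on which all $k_j$ are constant. In each cell choose the majority parity of the $k_j$, taking even in a tie. Put $\varsigma=1$ for even and $\varsigma=-1$ for odd. Let $z(x)$ list the first $7m$ values $\zeta_j$ whose $k_j$ has that parity. For $y=(\tau,x)$, define

$$
\Phi(y)=20\sum_{j=1}^{14m}(-1)^{k_j}\min\{2,4-|\zeta_j|\}+\varsigma\min\{1,4-\|\zeta\|_\infty\}\,F(\tau,z(x)).\tag{16}
$$

Each summand of the first term is a continuous trapezoid wave. The second term vanishes on cell boundaries and is $18$-Lipschitz in the sup norm. Hence $|\Phi|\le600m$, and $\Phi$ is $300m$-Lipschitz in the sup norm. It has period $4n$ in $\tau$ and period $16$ in each $x_j$. It is continuous and piecewise polynomial on polyhedra, so its one-sided directional derivatives $\partial_u\Phi$ exist everywhere.

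Say that $y$ *hits* $i$ if $D_i(z(x))<1$. For $i\ge2$, this forces the signs of $z^{(i)}$ to equal $w_i$. A point independent of $w_i$ therefore hits $i$ with probability at most $2^{-m}$.

**Lemma D.2 (Slope on a whole box).** Suppose $y$ does not hit $n$. There is a vector $u$ with $\|u\|_\infty\le5$ such that $\partial_u\Phi$ has constant sign and magnitude at least $\gamma/200$ on the box $\{y':\|y'-y\|_\infty\le\delta\}$.

*Proof.* Suppose first that $|\zeta_j|>5/2$ for some $j$. The first term of (16) then has constant slope $\pm20$ in $x_j$ near the box, even if the box crosses a cell boundary. The second term is $18$-Lipschitz, so the $j$-th coordinate direction works.

Otherwise a neighborhood of the box lies in one cell, and the cutoff in (16) equals $1$ there. Let $i_0$ be an integer nearest to $\ell(\tau)$, and let $I=\{i_0-1,i_0,i_0+1\}$. Near the box, $\varphi(\ell-i)$ vanishes for $i\notin I$. We distinguish three cases by the values of $D_i$ at the center.

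*Case 1: $D_i>5/8$ for all $i\in I$.* Then $i_0\ge3$, so $b_0$ has no corner near the box. The gates $\alpha_i$ with $i\in I$ vanish there, so $F=b_0+\gamma W$. The $\tau$ direction gives a slope of constant sign and magnitude at least $1/(2n)-6\gamma=1/(4n)$.

*Case 2: $D_i<3/16$ for all $i\in I$.* Then $y$ hits $i_0$, so $i_0\le n-1$ and $b_1$ has no corner near the box. The gates $\alpha_i$ with $i\in I$ equal $1$ there, so $F=b_1+\gamma W$. The $\tau$ direction works again.

*Case 3: neither holds.* There are $i,i'\in I$ with $D_i\le5/8$ and $D_{i'}\ge3/16$. We may assume $|i-i'|\le1$, because the middle index satisfies at least one of these two inequalities.

For each $k\ge2$ with $|k-i_0|\le3$, set $u^{(k)}=w_k-z^{(k)}$. These indices use distinct registers. Set all other coordinates of $u$ to zero, including the clock. For a point $z'$ of the box,

$$
z'^{(k)}+\epsilon u^{(k)}-w_k=(1-\epsilon)(z'^{(k)}-w_k)+\epsilon(z'^{(k)}-z^{(k)}),
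$$

so $\partial_uD_k\le\delta-D_k$ throughout the box. Only indices with $|k-i_0|\le3$ enter $F$ there. All gates and hints that enter $F$ therefore have nonnegative derivative along $u$.

On the box we also have $\omega_i=1$, $\varphi((\ell-i)/2)\ge15/64>1/5$, and $D_{i'}\ge5/32$. The last bound gives $\partial_uf_{i'}\ge1/40$. The term containing $\omega_if_{i'}$ thus yields $\partial_uF\ge\gamma/200$.

Finally, up to terms independent of $z$,

$$
\varsigma\Phi=F+20\sum_j\min\{2,4-|z_j|\}.
$$

A summand can vary only where $|z'_j|\ge2$. At such a point $u_j$ is zero or points toward the origin. Hence $\varsigma\,\partial_u\Phi\ge\gamma/200$. ∎

### D.2 Noisy values reveal the keys slowly

Consider an oracle that answers a query $y$ with a fresh random sign of mean $\Phi(y)/(1200m)\in[-\frac12,\frac12]$.

**Lemma D.3.** An algorithm making at most $Q$ such queries in at most $N$ rounds outputs a point that hits $n$ with probability at most $1/8$.

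*Proof.* Count the output as one more query, made in round $N+1$. For $1\le k\le n-1$, let $\Phi^k$ be obtained from $\Phi$ by setting $\alpha_i=\omega_i=0$ for all $i>k$. Let $\Phi^k_0$ be obtained by also setting $f_{k+1}=0$. Both are bounded by $600m$, and they have the following properties.

- $\Phi^k$ depends only on keys with index at most $k+1$. It equals $\Phi$ at any point that hits no index above $k$.
- $\Phi_0^k$ depends only on keys with index at most $k$. It differs from $\Phi^k$ by at most $\gamma$, and only at points that hit $k$.

We couple all experiments below by using the same keys, the same seed, and the same uniform variables to generate answers. By the definition of $n$, one of two cases holds.

*Suppose $n\ge N+2$.* Answer round $k$ using $\Phi^k$. The queries of round $k$ are then independent of all keys with index above $k$. By (15), with probability at least $1-2^{-m/2}$, no query hits an index above its round number. On that event the true experiment has the same transcript, and its output does not hit $n$.

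*Suppose $n\ge2+Q^{1/3}/m$.* Let $t_k$ be the time of the first query that hits an index at least $k$, with $t_k=\infty$ if there is none. Let $N_k$ count the queries before $t_{k+1}$ that hit $k$. These occur in the disjoint intervals $[t_k,t_{k+1})$, so $\sum_kN_k\le Q+1$. Put $S=8m^3n^2$ and

$$
E_k=\{t_{k+1}<\infty,\ N_k\le S\},\qquad1\le k\le n-1 .
$$

We claim that $\mathbb P(E_k)\le1/16$. Let $\mathbb P_0$ be the experiment that answers every query using $\Phi_0^k$. Let $\mathbb P_1$ use $\Phi^k$ for the first $S$ queries that hit $k$, and $\Phi_0^k$ for all others. On $E_k$, the true answers before $t_{k+1}$ agree with those of $\mathbb P_1$. Thus

$$
\mathbb P(E_k)\le\mathbb P_1(t_{k+1}<\infty).
$$

Under $\mathbb P_0$, the queries are independent of the keys above $k$. By (15), $\mathbb P_0(t_{k+1}<\infty)\le2^{-m/2}$.

Two random signs with means $\mu,\mu'\in[-\frac12,\frac12]$ have Kullback–Leibler divergence at most their $\chi^2$ divergence, which is at most $\frac43(\mu-\mu')^2$. The chain rule for the joint law of keys, seed and transcript gives

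$$
\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le\frac43S\Bigl(\frac\gamma{1200m}\Bigr)^2\le\frac m{100}.
$$

By data processing, $\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\ge\mathbb P_1(E)\log(1/\mathbb P_0(E))-\log2$ for every event $E$. Since $m\ge64$,

$$
\mathbb P(E_k)\le\frac{m/100+\log2}{(m/2)\log2}\le\frac1{16},
$$

which proves the claim.

Now $(n-1)S\ge4m^3n^3\ge2(Q+1)$, so at most $(n-1)/2$ indices have $N_k>S$. If the output hits $n$, at least $(n-1)/2$ of the events $E_k$ therefore occur. By Markov's inequality this has probability at most $1/8$. ∎

### D.3 A policy whose response locates its parameter

Use two tokens, labeled $\pm1$, and responses of length exactly $T$. Any other response lies outside the support and receives reward $R$. Put $q=\lfloor T/(15m)\rfloor$, and let $P$ be the largest power of two with $4096P^2m\le q$. For large enough $C_0$, we have $P\ge16$ and $P\ge c_1\sqrt T/m$, where $c_1>0$ is universal. Take $l=14m+1$ and identify $\theta$ with

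$$
y=(\tau,x)=\frac{P\sqrt L}{2\pi}\,\theta .
$$

Assign to each $x_j$ one block of $q$ token positions, with period $P$. Assign to $\tau$ one block for each of the periods $P,2P,4P,\dots,nP$. By (15) there are at most $15m$ blocks. Unused positions are fair coins.

A prompt carries phases $\phi_1,\dots,\phi_T\in[0,2\pi)$. Given the prompt, the tokens are independent. In a block for coordinate $y_j$ with period $P'$, set

$$
\pi_\theta(a_t\mid s_{t-1})=\frac12+\frac{a_t}4\cos(\psi-\phi_t),\qquad\psi=\frac{2\pi y_j}{P'}.
$$

The first two derivatives of $\log(1\pm\frac12\cos(\cdot))$ are bounded by $1$ in absolute value. The angle $\psi$ is linear in $\theta$ with slope at most $\sqrt L$. The scores are therefore $L$-Lipschitz and bounded by $\sqrt L$.

**Lemma D.4 (Decoding).** There is a function $\hat y$ of the phases and the response, valued in $(\mathbb R/nP\mathbb Z)\times(\mathbb R/P\mathbb Z)^{14m}$, with the following property. If the phases are independent and uniform and the response is drawn from $\pi_\theta$, then $\hat y=y+\xi$. The law of $\xi$ does not depend on $\theta$, and $\mathbb P(\|\xi\|_\infty>\delta)\le2^{-m}$.

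*Proof.* For each block, form $Z=\frac4q\sum_ta_te^{\mathrm i\phi_t}$, which is nonzero almost surely. Estimate the block's coordinate modulo $P'$ by $\frac{P'}{2\pi}\arg Z$.

The variable $e^{-\mathrm i\psi}Z$ averages $q$ independent terms of modulus $4$ and mean $1$. Its law does not depend on $\psi$, and different blocks are independent. Hoeffding's inequality for the real and imaginary parts gives

$$
\mathbb P\bigl(|e^{-\mathrm i\psi}Z-1|>4\delta/P\bigr)\le4e^{-q/(4096P^2)}\le4e^{-m}.
$$

Recall that $|\arg w|\le\frac\pi2|w-1|$ when $|w-1|<1$. Outside an event of probability $60me^{-m}\le2^{-m}$, every block therefore has error at most $\delta P'/P$. This handles the coordinates $x_j$.

For $\tau$ we use dyadic refinement, as in phase estimation [22]. Start from the estimate with period $nP$. For each smaller period $P'$ in decreasing order, shift the current estimate by the unique amount in $[-P'/2,P'/2)$ that makes it agree with that block modulo $P'$. The new error is a function of the previous error and the block's error, so its law does not depend on $\theta$. On the good event these two errors total at most $3\delta P'/P<P'/2$ in magnitude, so the new error equals the block's error. The final error is at most $\delta$. ∎

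### D.4 Proof of Theorem D.1

Take $H$ equally likely prompts with independent uniform phases, and reveal the phases to the learner. Since $16$ divides $P$, the value $\Phi(\hat y)$ is well defined. Given the keys and phases, draw the entries $r(c,s)\in\{-R,R\}$ of the reward table independently, with

$$
\mathbb E\,r(c,s)=\frac R{1200m}\Phi\bigl(\hat y(c,s)\bigr).
$$

The table is fixed before the learner starts, so every realization is a valid instance.

**The output misses the last key.** We may assume that the learner never repeats a request. Each request is then a query at $\hat y(c,s)$ to the oracle of Lemma D.3. The phases are independent of the keys and can be treated as part of the seed. With probability at least $7/8$, the point corresponding to $\hat\theta$ does not hit $n$.

**The mean objective has a large gradient there.** Condition on the keys. Then $J=H^{-1}\sum_cJ_c$ is an average of independent, identically distributed functions. By Lemma D.4 their mean is

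$$
\bar J(\theta)=\frac R{1200m}\mathbb E\,\Phi(y+\xi).
$$

By (7) in the original units, each $\nabla J_c$ is bounded by $R\sqrt{LT}$ and is $2RLT$-Lipschitz. In particular $\bar J$ is differentiable, with $\nabla\bar J=\mathbb E\nabla J_c$.

Suppose $y$ does not hit $n$, and take $u$ from Lemma D.2. Bounded convergence, the Lipschitz bound on $\Phi$, and (15) give

$$
\bigl|\partial_u\mathbb E\,\Phi(y+\xi)\bigr|\ge(1-2^{-m})\frac\gamma{200}-1500m\,2^{-m}\ge\frac\gamma{400}.
$$

Since $\|u\|\le20\sqrt m$, there is a universal $c_2>0$ such that

$$
\|\nabla\bar J(\theta)\|\ge\frac R{1200m}\cdot\frac{P\sqrt L}{2\pi}\cdot\frac\gamma{8000\sqrt m}\ge2\varepsilon_0,\qquad\varepsilon_0:=\frac{c_2R\sqrt{LT}}{n\,m^{5/2}}.
$$

**The realized objective is uniformly close.** The functions $\nabla J_c$ share their periods, their bound and their Lipschitz constant. Apply Chebyshev's inequality on a sufficiently fine finite net of one period cell. For $H$ large enough, it gives

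$$
\sup_\theta\|\nabla J(\theta)-\nabla\bar J(\theta)\|\le\varepsilon_0
$$

with probability at least $7/8$.

Combining the three steps, $\|\nabla J(\hat\theta)\|\ge\varepsilon_0$ with probability at least $3/4$ over the instance and the learner. Some fixed instance achieves at least this probability.

Finally, $m\asymp\Lambda$ and $m=O(Q^{1/3})$, so $n=O(\min\{N,Q^{1/3}/m\})$. Therefore

$$
\varepsilon_0^2=\frac{c_2^2R^2LT}{n^2m^5}\ge c_0R^2LT\Bigl(\frac1{N^2\Lambda^5}+\frac1{Q^{2/3}\Lambda^3}\Bigr).\qquad∎
$$
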